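# A NON-MONOTONE QUASI-NEWTON METHOD FOR SET OPTIMIZATION WITH JACOBIAN COMPLEXITY SUBLINEAR IN THE CARDINALITY, AND A MATCHING DETERMINISTIC LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization under the lower set less relation for maps given by $p$ continuously differentiable functions from $\mathbb R^n$ to $\mathbb R^m$ that are bounded below. We propose a non-monotone quasi-Newton method that differentiates only a working subset of these functions. All of its limit points are stationary, without convexity or regularity assumptions. Suppose further that the Jacobians are Lipschitz continuous, and fix the Lipschitz constant, the lower bound and the size of the initial image. With suitable parameters, the method finds a point that is no worse than the initial one and is $\varepsilon$-stationary for an element of its partition set. It uses $O(\varepsilon^{-2})$ evaluations of the map, together with $O(\varepsilon^{-2}\log p)$ Jacobians if $m=2$ and $O(\varepsilon^{-2}p^{(m-2)/(m-1)})$ Jacobians if $m\ge3$. Earlier rates give $O(\varepsilon^{-2}p)$. For $\varepsilon$ below a constant multiple of $p^{-3/2}$ and large $n$, we prove a matching lower bound for all deterministic methods.

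**Keywords.** Lower set less ordering; Non-monotone line search; Oracle complexity; Quasi-Newton method; Set optimization.

**2020 MSC.** 90C53, 90C29, 90C60, 49J53.

## 1. Introduction

In set optimization, each decision is assigned a set of outcomes, and decisions are compared through an order relation between sets. Maps with finitely many outcomes arise, for example, from vector optimization problems with finitely many scenarios. The number $p$ of outcomes can then be much larger than the number $m$ of criteria.

Bouza et al. [3] introduced partition sets and a steepest descent method for such maps, and proved stationarity of regular limit points. Newton [7], quasi-Newton [8] and conjugate gradient [9] methods followed. Raushan et al. [15] gave an $O(1/\sqrt k)$ rate for proximal gradient methods, which corresponds to $O(\varepsilon^{-2})$ iterations.

Anshika et al. [1] combined quasi-Newton directions with max-type, average-type and hybrid-type non-monotone line searches. Their main result [1, Theorem 5.1] states that limit points are stationary. It assumes twice continuously differentiable functions that are bounded below and have Lipschitz Jacobians, uniformly positive definite and bounded matrices, and an additional condition on the directions. For the hybrid-type search, [1, Theorem 5.2] states that a stationarity measure $\Phi$ tends to zero.

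All of these methods differentiate every function whose value is minimal at the current point, and the methods of [1] update $p$ matrices per iteration. The resulting worst-case count is of order $p\,\varepsilon^{-2}$ Jacobians. In this paper, we use non-monotonicity to reduce that count. Once the current image is better than the initial one by some margin, a coarse sample of its elements is enough to keep it better, and the other elements may be allowed to increase.

We consider the problem

$$\preceq^l\text{-}\min_{z\in\mathbb R^n}\ \mathscr F(z),\qquad \mathscr F(z):=\{f^1(z),\dots,f^p(z)\}\subset\mathbb R^m, \tag{SOP}$$

with $m,p\ge2$ and an initial point $z_0$. The order is induced by a cone $K$, and $e\in\operatorname{int}(K)$ is fixed.

**Assumption 1.1.** Each $f^i$ is continuously differentiable, and there is $D>0$ such that $f^i(z)\succeq-De$ and $\|f^i(z_0)\|\le D$ for all $i$ and $z$.

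**Assumption 1.2.** Each Jacobian $\nabla f^i$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

Put
$$\Gamma_2(p):=\log p,\qquad \Gamma_m(p):=p^{(m-2)/(m-1)}\quad(m\ge3).$$
Our contributions are as follows.

- We give a quasi-Newton method that admits analogues of all three line searches of [1]. Under Assumption 1.1, every limit point is stationary in the sense of [1]. If Assumption 1.2 also holds, then $\Phi(z_k)\to0$ (Theorem 5.1).
- Under both assumptions, the method with suitable parameters finds a point $z$ with $\mathscr F(z)\preceq^l\mathscr F(z_0)$ that is $\varepsilon$-stationary for an element of its partition set. It uses $O(\varepsilon^{-2})$ evaluations of $\mathscr F$ and $O(\Gamma_m(p)\varepsilon^{-2})$ Jacobians (Theorem 5.2). Thus the factor $p$ becomes $\log p$ for two criteria and $\sqrt p$ for three. Corollary 5.1 gives conditions under which the conclusion holds for every element of the partition set.
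- For $\varepsilon\le cp^{-3/2}$ and large $n$, every deterministic method needs $\Omega(\Gamma_m(p)\varepsilon^{-2})$ oracle calls for this task, even if each call returns all $p$ values along with one Jacobian (Theorem 6.1).

The convergence results concern a new algorithm, not Algorithms 1–3 of [1]. The saving is in Jacobians, matrix updates and subproblem size. As in [1], all $p$ function values are computed in each iteration.

Several ingredients come from earlier work. Finite covers of image sets were used for vectorization by Eichfelder et al. [6], and grid approximations of Pareto sets by Papadimitriou and Yannakakis [14]. We use Nesterov's smoothing [12], a convex composite model as in Burke [4], and the reference values of [11, 13, 17]. Extra trial steps that enforce directional stationarity appear in [2, 10]. The lower bound adapts the chain functions of Carmon et al. [5] and the adversary of Woodworth and Srebro [16]. Its new component is a coupling of the $p$ functions that forces the multipliers of an approximately stationary point to be spread over many indices.

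Section 2 fixes the notation. Section 3 introduces the stationarity measures and a merit function. The method is given in Section 4 and analyzed in Section 5. Section 6 proves the lower bound, and Section 7 concludes the paper.

## 2. Notations and Definitions

We write $[p]:=\{1,\dots,p\}$ and $d:=m-1$, and $\mathbf 1$ denotes a vector of ones. Norms are Euclidean for vectors and spectral for matrices. The matrix $\nabla f^i(z)$ has size $n\times m$.

The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid, with dual cone $K^*$. We write $y\preceq y'$ if $y'-y\in K$.

**Definition 2.1.** For non-empty $A,E\subset\mathbb R^m$, we write $A\preceq^lE$ if $E\subseteq A+K$, and $A\prec^lE$ if $E\subseteq A+\operatorname{int}(K)$. A point $\bar z$ is weakly minimal for (SOP) if no $z$ satisfies $\mathscr F(z)\prec^l\mathscr F(\bar z)$.

The set $W:=\{w\in K^*:w^\top e=1\}$ is compact and convex, and it spans $\mathbb R^m$. We fix $w_0\in W$ that is strictly positive on $K\setminus\{0\}$. The Gerstewitz functional is
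$$\Omega_e(y):=\min\{t:y\preceq te\}=\max_{w\in W}w^\top y.$$
It is sublinear and monotone, and $\Omega_e(y+te)=\Omega_e(y)+t$. After rescaling $e$, we may assume that $\|w\|\le1$ on $W$, so that $|\Omega_e(y)|\le\|y\|$.

We need a smooth and strictly monotone approximation of $\Omega_e$.

**Lemma 2.1.** *For each $\mu>0$, there is a convex function $\varphi_\mu:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that*

(i) *$\Omega_e\le\varphi_\mu\le\Omega_e+\mu$ and $\varphi_\mu(y+te)=\varphi_\mu(y)+t$;*

(ii) *$\nabla\varphi_\mu(y)\in W$ for all $y$;*

(iii) *$\varphi_\mu(y)<\varphi_\mu(y')$ whenever $y\preceq y'$ and $y\ne y'$.*

*Proof.* The function $r(w):=\min\{w^\top v:v\in K,\ \|v\|=1\}$ is concave and continuous, and it maps $W$ into $[0,1]$. Define
$$\varphi_\mu(y):=\max_{w\in W}\Big\{w^\top y+\frac\mu2\Big(1-\|w\|^2+\sqrt{r(w)}\Big)\Big\}.$$
Convexity and (i) are immediate. The maximand is strongly concave in $w$. Hence the maximizer is unique, equals $\nabla\varphi_\mu(y)$, and is Lipschitz in $y$; see [12].

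Suppose that $r(w)=0$ at the maximizer. Moving to $(1-t)w+tw_0$ increases $\sqrt r$ by at least $\sqrt{t\,r(w_0)}$ and changes the other terms by $O(t)$. This contradicts maximality for small $t>0$. Thus $\nabla\varphi_\mu(y)$ is strictly positive on $K\setminus\{0\}$, and the gradient inequality gives (iii). □

## 3. Optimality Conditions

Assumption 1.1 is in force throughout Sections 3–5.

### 3.1. Measures of stationarity

We regard the partition set $P_z$ of [3] as the family of sets $J\subseteq[p]$ obtained by choosing, for each minimal element $v$ of $\mathscr F(z)$, exactly one index $i$ with $f^i(z)=v$.

**Definition 3.1.** For non-empty $J\subseteq[p]$, let
$$\sigma_J(z):=\max_{\|u\|\le1}\min_{i\in J}\big(-\Omega_e(\nabla f^i(z)^\top u)\big)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f^i(z)w:i\in J,\ w\in W\}\big).$$
Further, let $\sigma^-(z):=\min_{J\in P_z}\sigma_J(z)$ and $\sigma^+(z):=\max_{J\in P_z}\sigma_J(z)$. We call $z$ *stationary* if $\sigma^+(z)=0$.

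The two expressions for $\sigma_J$ agree by the minimax theorem. Enlarging $J$ cannot increase $\sigma_J$.

The condition $\sigma^+(z)=0$ is stationarity in [1, Definition 3.4] and strong stationarity in [3, Definition 3.6]. It is necessary for local weak minimality [3, Theorem 3.5]. The condition $\sigma^-(z)=0$ is called stationarity in [3]. The two measures coincide when the values $f^i(z)$ are pairwise distinct.

For matrices $B^i\ge\mathsf aI$ with $\mathsf a>0$, the measure used in [1] is
$$\Phi(z):=\min_{J\in P_z,\ u\in\mathbb R^n}\ \max_{i\in J}\Big\{\Omega_e(\nabla f^i(z)^\top u)+\tfrac12u^\top B^iu\Big\}\le0.$$
The inner maximum is at least $-\sigma^+(z)\|u\|+\frac{\mathsf a}2\|u\|^2$. Therefore
$$|\Phi(z)|\le\sigma^+(z)^2/(2\mathsf a). \tag{3.1}$$

### 3.2. A merit function at resolution $\mu$

We first select a small part of the initial image.

**Lemma 3.1.** *For $0<\mu\le D$, one can construct $Y_\mu\subseteq\mathscr F(z_0)$ such that each $v\in\mathscr F(z_0)$ satisfies $\Omega_e(y-v)\le\mu$ for some $y\in Y_\mu$, and*
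$$|Y_\mu|\le\min\{p,\ c_m(D/\mu)^d\},\qquad c_m:=(4\sqrt d)^d.$$

*Proof.* Write $f^i(z_0)=x_i+t_ie$ with $x_i\perp e$, so that $\|x_i\|\le D$. Tile $e^\perp$ by cubes of diameter $\mu$. At most $(2+2\sqrt dD/\mu)^d\le c_m(D/\mu)^d$ cubes contain a point $x_i$. From each such cube, keep one value $f^j(z_0)$ with least $t_j$. For any $x_i$ in that cube,
$$\Omega_e(f^j(z_0)-f^i(z_0))\le\|x_j-x_i\|+t_j-t_i\le\mu. \qquad\square$$

Let $\tau:=\mu/\log(1+|Y_\mu|)$. For a family $v=(v_y)_{y\in Y_\mu}$ of vectors in $\mathbb R^m$, put
$$H_\mu(v):=\tau\log\sum_{y\in Y_\mu}\exp\big(\varphi_\mu(v_y-y)/\tau\big).$$
The function $H_\mu$ is convex and Lipschitz, and it has a Lipschitz gradient. It is monotone in each $v_y$, and it increases by $t$ when $te$ is added to every $v_y$. For $a\in[p]^{Y_\mu}$, define
$$\Psi^a_\mu(z):=H_\mu\big((f^{a_y}(z))_y\big),\qquad\Psi_\mu(z):=\min_a\Psi_\mu^a(z).$$
A tuple $a$ is *active* at $z$ if it attains this minimum. This happens exactly when each $a_y$ minimizes $i\mapsto\varphi_\mu(f^i(z)-y)$. Hence an active tuple is found from function values alone, without enumerating tuples.

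We compare $\Psi_\mu$ with
$$G(z):=\max_{v\in\mathscr F(z_0)}\min_{i\in[p]}\Omega_e(f^i(z)-v)=\min\{t:\mathscr F(z)\preceq^l\mathscr F(z_0)+te\}.$$

**Lemma 3.2.** *Let $0<\mu\le D$ and $z\in\mathbb R^n$.*

(i) *We have $G(z)-\mu\le\Psi_\mu(z)\le G(z)+2\mu$ and $\Psi_\mu(z)\ge-2D$.*

(ii) *Let $a$ be the active tuple with the smallest possible entries, and let $J$ be its set of entries. Then $\sigma^-(z)\le\sigma_J(z)$.*

(iii) *We have $\sigma^+(z)\le\max\{\|\nabla\Psi^a_\mu(z)\|:a\text{ is active at }z\}$.*

*Proof.* (i) Let $G'$ be defined like $G$, with $Y_\mu$ in place of $\mathscr F(z_0)$. Lemma 3.1 and sublinearity give $G'\le G\le G'+\mu$. Lemma 2.1(i) and the choice of $\tau$ give $G'\le\Psi_\mu\le G'+2\mu$. Assumption 1.1 gives $G'\ge-2D$.

(ii) By Lemma 2.1(iii), the entries of an active tuple have minimal values. If $f^{a_y}(z)=f^{a_{y'}}(z)$, then both indices are minimizers for both $y$ and $y'$, so $a_y=a_{y'}$. Hence $J$ is contained in an element of $P_z$.

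(iii) Let $J\in P_z$. In any active tuple, replace each entry by the index in $J$ that has the same value. The resulting tuple $a$ is active. By the chain rule, $\nabla\Psi^a_\mu(z)$ is a convex combination of vectors $\nabla f^i(z)w$ with $i\in J$ and $w\in W$. Thus $\sigma_J(z)\le\|\nabla\Psi_\mu^a(z)\|$. □

## 4. The Non-monotone Quasi-Newton Method

### 4.1. Description of the method

The method runs in *stages*, during which $\mu$ is constant. It doubles $\mu$ whenever the improvement over $\mathscr F(z_0)$ is large compared with $\mu$.

Each iteration also tests one extra point, which requires no derivatives. Let $\mathcal S$ be the set of coordinate vectors of $\mathbb R^n$ multiplied by $\pm2^{-l}$, $l=0,1,\dots$. Fix a sequence $(s_k)$ in $\mathcal S$ in which every element of $\mathcal S$ recurs with bounded gaps. For example, split the indices into blocks of length $2n$, numbered from $1$. In each block whose number is an odd multiple of $2^l$, list the $2n$ elements of length $2^{-l}$.

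**Algorithm 1.** Non-monotone quasi-Newton method with working sets for (SOP)

**Step 1. Initialization.** Choose $\mu_0\in(0,D]$, $\beta,\nu\in(0,1)$, $\gamma\ge0$, $0<\mathsf a\le\mathsf b$ and $\varepsilon\ge0$. Choose symmetric matrices with $\mathsf aI\le B^i\le\mathsf bI$. Select either the max-type rule with an integer $M\ge0$, or the average-type rule with $\theta_{\max}\in[0,1)$. Set $k:=0$, $k_0:=0$, $\mu:=\mu_0$ and $C_0:=\Psi_\mu(z_0)$.

**Step 2. Change of stage.** While $\Psi_\mu(z_k)\le-9\mu$, replace $\mu$ by $2\mu$, and then set $k_0:=k$ and $C_k:=\Psi_\mu(z_k)$.

**Step 3. Working set.** Let $a$ be the active tuple at $z_k$ with the smallest entries, and let $J_k$ be its set of entries. Evaluate $\nabla f^i(z_k)$ for $i\in J_k$ only. Using the available data, update $B^i$, $i\in J_k$, by any rule that preserves symmetry and the bounds of Step 1.

**Step 4. Stopping criterion.** Put $\sigma_k:=\sigma_{J_k}(z_k)$. If $\sigma_k<\varepsilon$, return $z_k$.

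**Step 5. Direction.** Define the convex functions
$$\begin{aligned}\ell_k(u)&:=H_\mu\big((f^{a_y}(z_k)+\nabla f^{a_y}(z_k)^\top u)_y\big)-\Psi_\mu(z_k),\\ Q_k(u)&:=H_\mu\big((f^{a_y}(z_k)+\nabla f^{a_y}(z_k)^\top u+\tfrac12(u^\top B^{a_y}u)e)_y\big)-\Psi_\mu(z_k).\end{aligned}$$
Choose $u_k$ with $Q_k(u_k)\le\frac12\min Q_k$, and put $\Delta_k:=-\ell_k(u_k)$.

**Step 6. Step length.** Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that
$$\Psi_\mu(z_k+tu_k)\le C_k-\beta t\Delta_k-\gamma t^2\|u_k\|^2. \tag{4.1}$$

**Step 7. New iterate.** If $\Psi_\mu(z_k+s_k)+\|s_k\|^2\le\Psi_\mu(z_k+t_ku_k)$, set $z_{k+1}:=z_k+s_k$. Otherwise, set $z_{k+1}:=z_k+t_ku_k$.

**Step 8. Reference value.** According to the selected rule, set
$$C_{k+1}:=\max\{\Psi_\mu(z_l):\max(k_0,k+1-M)\le l\le k+1\}$$
or
$$C_{k+1}:=\theta_kC_k+(1-\theta_k)\Psi_\mu(z_{k+1}),\qquad\theta_k\in[0,\theta_{\max}].$$
Increase $k$ by one and go to Step 2.

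The first rule in Step 8 is that of [11]. The second contains the rule of [17] with $\eta_{\max}<1$, and for $\gamma>0$ it gives the hybrid-type test of [13].

In Step 3, one may apply the BFGS update for $w_0^\top f^i$ when $i\in J_{k-1}\cap J_k$, and skip the update if it is undefined or violates the bounds. This requires no further Jacobians.

### 4.2. Well-definedness

We first show that the line search terminates and gives sufficient decrease.

**Lemma 4.1.** *Suppose that $\Psi_\mu(z_k)\le C_k$. Then Steps 5 and 6 are well defined. With $c_0:=\min\{1,\beta\mathsf a/2\}$, we have*
$$\Psi_\mu(z_{k+1})\le C_k-c_0\|z_{k+1}-z_k\|^2, \tag{4.2}$$
$$\Psi_\mu(z_{k+1})\le\Psi_\mu(z_k+s_k)+\|s_k\|^2. \tag{4.3}$$
*Under Assumption 1.2, we also have $t_k\ge\underline t:=\min\{1,\nu\mathsf a(1-\beta)/(L+2\gamma)\}$ and*
$$\Psi_\mu(z_{k+1})\le C_k-\kappa\sigma_k^2,\qquad\kappa:=\beta\underline t/(4\mathsf b). \tag{4.4}$$

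*Proof.* The monotonicity and translation properties of $H_\mu$ give
$$\ell_k(u)+\tfrac{\mathsf a}2\|u\|^2\le Q_k(u)\le\max_{i\in J_k}\Omega_e(\nabla f^i(z_k)^\top u)+\tfrac{\mathsf b}2\|u\|^2.$$
Hence $Q_k$ attains its minimum, which is at most $-\sigma_k^2/(2\mathsf b)$. It follows that
$$\Delta_k\ge\frac{\sigma_k^2}{4\mathsf b}+\frac{\mathsf a}2\|u_k\|^2. \tag{4.5}$$
If $u_k=0$, then $t=1$ satisfies (4.1). Otherwise $\Delta_k>0$. Since $\ell_k$ is convex and $\ell_k(0)=0$, we have, for $t\in(0,1]$,
$$\Psi_\mu(z_k+tu_k)\le\Psi^a_\mu(z_k+tu_k)\le\Psi_\mu(z_k)+\ell_k(tu_k)+o(t)\le C_k-t\Delta_k+o(t).$$
Thus (4.1) holds for small $t$. Inequalities (4.2) and (4.3) follow from Step 7, (4.5) and $t_k\le1$.

Under Assumption 1.2, we have $f^i(z+u)\preceq f^i(z)+\nabla f^i(z)^\top u+\frac L2\|u\|^2e$. So the term $o(t)$ may be replaced by $\frac L2t^2\|u_k\|^2$. By (4.5), condition (4.1) then holds whenever $t\le\min\{1,\mathsf a(1-\beta)/(L+2\gamma)\}$. This proves $t_k\ge\underline t$, and (4.4) follows. □

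The next lemma shows that coarsening never loses the improvement over $\mathscr F(z_0)$.

**Lemma 4.2.** *Algorithm 1 is well defined, it has finitely many stages, and $\mu\le D$ throughout. Within each stage, $(C_k)$ is non-increasing and $\Psi_\mu(z_k)\le C_k\le2\mu$. In the first stage, $\mathscr F(z_k)\preceq^l\mathscr F(z_0)+3\mu_0e$. In all later stages, $\mathscr F(z_k)\prec^l\mathscr F(z_0)$.*

*Proof.* By Lemma 3.2(i), $\mu$ is doubled only if $9\mu\le2D$. Hence $\mu\le D$, and there are finitely many stages. Each stage starts with $C_k=\Psi_\mu(z_k)$. By induction, (4.2) and Step 8 give $\Psi_\mu(z_{k+1})\le C_{k+1}\le C_k$ within the stage.

Since $G(z_0)\le0$, the first stage starts with $C_0\le2\mu_0$. So $G(z_k)\le3\mu_0$ in this stage.

A later stage with parameter $\mu$ starts at a point where $\Psi_{\mu/2}\le-9\mu/2$. At that point, Lemma 3.2(i) gives $G\le-4\mu$ and then $\Psi_\mu\le-2\mu$. Therefore $C_k\le-2\mu$ and $G(z_k)\le-\mu<0$ throughout the stage. □

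## 5. Convergence Analysis

### 5.1. Global convergence

With $\varepsilon=0$, Algorithm 1 generates an infinite sequence.

**Theorem 5.1.** *Let Assumption 1.1 hold, and let $(z_k)$ be generated by Algorithm 1 with $\varepsilon=0$.*

(i) *Every limit point $\bar z$ of $(z_k)$ is stationary, that is, $\sigma^+(\bar z)=0$.*

(ii) *If Assumption 1.2 also holds, then $\sigma^+(z_k)\to0$ and $\Phi(z_k)\to0$.*

*Proof.* We consider only the last stage and omit the subscript $\mu$. The sequence $(C_k)$ decreases to some $C_*\ge-2D$. In case (i), let $\mathcal N$ index a subsequence converging to $\bar z$. In case (ii), let $\mathcal N$ consist of all indices of the stage.

We first show that, for each fixed $j$, the function $\Psi$ is uniformly continuous on
$$Z_j:=\{z_{k+i}:k\in\mathcal N,\ 0\le i\le j\}.$$
In case (i), we combine (4.5) with $\Delta_k\le\|u_k\|\max_i\|\nabla f^i(z_k)\|$ to get $\|u_k\|\le\frac2{\mathsf a}\max_i\|\nabla f^i(z_k)\|$. Since $\|s_k\|\le1$, each $Z_j$ is bounded by induction, and this suffices.

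In case (ii), let $\Psi(z)\le2\mu$, and let $a$ be active at $z$. Then $w^\top f^{a_y}(z)\le w^\top y+2\mu\le3D$ for all $w\in W$. The function $w^\top f^{a_y}$ has an $L$-Lipschitz gradient and is bounded below by $-D$. Hence $\|\nabla f^{a_y}(z)w\|^2\le8LD$. Since $W$ spans $\mathbb R^m$, these Jacobians are uniformly bounded. As $\nabla H$ is Lipschitz, there is $L'$, independent of $z$ and $a$, such that
$$\Psi(z+s)\le\Psi(z)+\nabla\Psi^a(z)^\top s+L'\|s\|^2\quad(s\in\mathbb R^n),\qquad\|\nabla\Psi^a(z)\|\le\sqrt{8LD}. \tag{5.1}$$
This gives uniform continuity on $\{\Psi\le2\mu\}$, which contains $Z_j$.

Next, we show that, for each fixed $j\ge0$,
$$\Psi(z_{k+j})\to C_*\quad\text{and}\quad z_{k+j}-z_k\to0\qquad(k\in\mathcal N,\ k\to\infty). \tag{5.2}$$
By (4.2), it suffices to prove the first limit for all $j$. For the average-type rule, it follows from
$$C_k-C_{k+1}\ge(1-\theta_{\max})(C_k-\Psi(z_{k+1}))\ge0.$$
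For the max-type rule, we argue as in [11]. For each $k$, there is $i\in\{j,\dots,j+M\}$ with $\Psi(z_{k+i})=C_{k+j+M}$. After splitting $\mathcal N$ into finitely many parts, we may assume that $i$ is constant, so that $\Psi(z_{k+i})\to C_*$. If $i>j$, then (4.2) gives $z_{k+i}-z_{k+i-1}\to0$. Uniform continuity then gives $\Psi(z_{k+i-1})\to C_*$. Repeating this step proves (5.2).

Now fix $s\in\mathcal S$. For $k\in\mathcal N$, let $k'$ be the first index with $k'\ge k$ and $s_{k'}=s$. The differences $k'-k$ are bounded. Thus (4.3) and (5.2) yield
$$z_{k'}-z_k\to0,\qquad\Psi(z_{k'}+s)\ge C_*-\|s\|^2+o(1). \tag{5.3}$$

In case (i), we obtain $\Psi(\bar z+s)\ge\Psi(\bar z)-\|s\|^2$. Hence every tuple $a$ that is active at $\bar z$ satisfies
$$\Psi^a(\bar z+s)\ge\Psi^a(\bar z)-\|s\|^2\qquad(s\in\mathcal S).$$
Letting $s\to0$ along each signed coordinate direction gives $\nabla\Psi^a(\bar z)=0$. By Lemma 3.2(iii), $\sigma^+(\bar z)=0$.

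In case (ii), let $g_k$ be a gradient $\nabla\Psi^a(z_k)$ of largest norm among the active tuples. Apply (5.1) at $z_k$ with displacement $s+z_{k'}-z_k$, and use (5.3). This gives $\liminf_kg_k^\top s\ge-(1+L')\|s\|^2$ for every $s\in\mathcal S$. Therefore $\limsup_k\|g_k\|_\infty\le(1+L')2^{-l}$ for every $l$, and $g_k\to0$. Lemma 3.2(iii) and (3.1) complete the proof. □

### 5.2. Number of Jacobian evaluations

Later stages can be longer, but the bound on their working sets is smaller. Summing over the stages gives the main estimate.

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, let $\kappa$ be as in (4.4), and suppose that $0<\kappa\varepsilon^2/11\le\mu_0\le D$. Then Algorithm 1 returns a point $z$ with $\sigma^-(z)<\varepsilon$ after*
$$O(\varepsilon^{-2})\ \text{ evaluations of }\mathscr F\qquad\text{and}\qquad O\big(\Gamma_m(p)\,\varepsilon^{-2}\big)\ \text{ evaluations of single Jacobians.}$$
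*The implied constants depend only on $m,L,D,\mathsf a,\mathsf b,\beta,\nu,\gamma$ and $M$ or $\theta_{\max}$. If $\mu_0=\kappa\varepsilon^2/11$, then also $\mathscr F(z)\preceq^l\mathscr F(z_0)$.*

*Proof.* Put $R:=M+1$ for the max-type rule and $R:=\lceil1/(1-\theta_{\max})\rceil$ for the average-type rule. Every completed iteration has $\sigma_k\ge\varepsilon$. By (4.4) and Step 8, any $R$ consecutive completed iterations in one stage reduce $C_k$ by at least $\kappa\varepsilon^2$.

Whenever Step 3 is reached, we have $-9\mu<\Psi_\mu(z_k)\le C_k\le2\mu$. Hence the number of visits to Step 3 in the stage with parameter $\mu$ is at most
$$R\Big(1+\frac{11\mu}{\kappa\varepsilon^2}\Big)\le\frac{22R\mu}{\kappa\varepsilon^2}.$$
The values of $\mu$ form a geometric sequence with ratio $2$ and do not exceed $D$. So the algorithm stops within $44RD/(\kappa\varepsilon^2)$ iterations. By Lemma 3.2(ii), the returned point satisfies $\sigma^-(z)<\varepsilon$. Since $t_k\ge\underline t$, each iteration evaluates $\mathscr F$ a bounded number of times. A change of stage needs no new evaluation.

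Since $|J_k|\le|Y_\mu|$, Lemma 3.1 bounds the number of Jacobians by
$$\frac{22R}{\kappa\varepsilon^2}\sum_\mu\mu\min\{p,\ c_m(D/\mu)^d\}.$$
The terms with $\mu\le Dp^{-1/d}$ sum to at most $2Dp^{1-1/d}$. The remaining terms sum to at most
$$c_mD\sum_{Dp^{-1/d}<\mu\le D}(D/\mu)^{d-1}\le\begin{cases}c_mD(1+\log_2p),&d=1,\\2c_mDp^{1-1/d},&d\ge2.\end{cases}$$
This proves the bound on the Jacobians.

Finally, let $\mu_0=\kappa\varepsilon^2/11$. If the algorithm returns $z_0$, there is nothing to prove. Otherwise, (4.4) gives $\Psi_{\mu_0}(z_1)\le2\mu_0-\kappa\varepsilon^2=-9\mu_0$. A new stage therefore starts at $z_1$, and Lemma 4.2 gives $\mathscr F(z)\prec^l\mathscr F(z_0)$. □

The measures $\sigma^-$ and $\sigma^+$ differ only where two functions have equal values and different Jacobians. The freedom in Step 5 can be used to avoid such points.

**Corollary 5.1.** *In Theorem 5.2, the returned point satisfies $\sigma^+(z)<\varepsilon$ and $|\Phi(z)|<\varepsilon^2/(2\mathsf a)$ in each of the following cases.*

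(i) *The values $f^1(z),\dots,f^p(z)$ are pairwise distinct.*

(ii) *The point $z_0$ lies outside a Lebesgue null set determined by $f^1,\dots,f^p$. The direction $u_k$ is drawn uniformly from $\{u:Q_k(u)\le\frac12\min Q_k\}$ when $\min Q_k<0$, and is zero otherwise. In this case, the conclusion holds almost surely.*

*Proof.* Let $E$ be the set of points at which $f^i=f^j$ and $\nabla f^i\ne\nabla f^j$ for some $i,j$. Outside $E$, we have $\sigma^+=\sigma^-$. Together with (3.1), this proves (i).

By the implicit function theorem, $E$ lies in a finite union of $C^1$ hypersurfaces. So $E':=E+\mathbb Q^n$ is a null set. If $z_k\notin E'$, then $z_k+s_k\notin E'$. Moreover, conditionally on the past, $u_k$ is either zero or has a density. Hence, almost surely, none of the points $z_k+\nu^qu_k$, $q=0,1,\dots$, lies in $E'$. Induction proves (ii) for $z_0\notin E'$. □

## 6. A Matching Lower Bound

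We consider deterministic methods that know $K,e,n,p,L,D,\varepsilon$ and $z_0$, and that access the problem through calls. A *call* consists of a point $z$ and an index $i$. It returns all the values $f^1(z),\dots,f^p(z)$ and the Jacobian $\nabla f^i(z)$. The task is to return a point $z$ with
$$\sigma^-(z)\le\varepsilon\qquad\text{and}\qquad\mathscr F(z)\preceq^l\mathscr F(z_0). \tag{6.1}$$
The second condition is the basic guarantee of a descent method.

By Theorem 5.2, Algorithm 1 with $\mu_0=\kappa\varepsilon^2/11$ and deterministic choices in Steps 3, 5 and 8 solves this task with $O(\Gamma_m(p)\varepsilon^{-2})$ calls. We now show that this order is optimal.

**Theorem 6.1.** *Fix $m\ge2$, $K$, $e$, $L$ and $D$. There is $c>0$ with the following property. For every $p\ge2$ and $0<\varepsilon\le cp^{-3/2}$, there is a dimension $n$ in which every deterministic method needs at least $c\,\Gamma_m(p)\varepsilon^{-2}$ calls to achieve (6.1) on some problem satisfying Assumptions 1.1 and 1.2. The functions of this problem can be taken infinitely differentiable, with pairwise distinct values at every point.*

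We take $z_0=0$. Multiplying the values and the variables by positive constants changes $D$ and $L$ arbitrarily, and it multiplies $\sigma^-$ by a constant. It therefore suffices to prove the theorem for one pair $L,D$ depending only on $K$ and $e$.

Let $0<\varepsilon\le p^{-3/2}/40$, and put
$$h:=1/\lceil p^{1/d}\rceil,\qquad\rho:=40\varepsilon,\qquad T:=\lfloor\rho^{-2}\rfloor,\qquad\vartheta:=h/\log p.$$
Then
$$\rho\le1/p\le h\le1/2,\qquad h^d\le1/p\le(2h)^d,\qquad\varepsilon\sqrt{p/\vartheta}\le1/8. \tag{6.2}$$

### 6.1. Coupling the functions

Choose orthonormal coordinates in the hyperplane $w_0^\perp$. Let $v_1,\dots,v_p$ be distinct points of the grid $\{h,2h,\dots,1\}^d$ in this hyperplane. Since $w_0^\perp\cap(-K)=\{0\}$, the functional $\Omega_e$ is positive on $w_0^\perp\setminus\{0\}$. Hence there is $\alpha>0$, independent of $p$, such that
$$\alpha\|v_j-v_l\|\le c_{jl}:=\Omega_e(v_j-v_l)\le\sqrt d.$$

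For $x\in\mathbb R^p$, let $S(x):=-\vartheta\log\sum_j\exp(-x_j/\vartheta)$. Then $\min_jx_j-h\le S(x)\le\min_jx_j$. The gradient of $S$ is a probability vector, and $\|\nabla^2S\|\le1/\vartheta$. With $c^l:=(c_{jl})_{j\in[p]}$, define
$$\Theta(x):=\frac12S(x)+\frac1{2p}\sum_{l=1}^pS(x+c^l).$$
This function satisfies $\Theta(x+t\mathbf 1)=\Theta(x)+t$ and $\min_jx_j-h\le\Theta(x)\le\min_jx_j+\sqrt d$.

The next lemma gives conditions under which a fixed part of the mass of $\nabla\Theta$ lies outside every small set of indices.

**Lemma 6.1.** *There is $c_1>0$, depending only on $d$ and $\alpha$, with the following property. Let $\delta\ge0$ and $y\in\mathbb R^p$ satisfy $\Theta(y)=0$ and $\min_j(y_j+c_{jl})\le3\delta+h$ for all $l$. Then*
$$\sum_{j\notin A}\partial_j\Theta(y)\ge\frac14\qquad\text{whenever }A\subseteq[p]\text{ and }|A|\le c_1(\delta+h)^{-d}.$$

*Proof.* From $0=\Theta(y)\le\frac12\min_jy_j+\frac12(3\delta+h)$, we get $y_j\ge-(3\delta+h)$ for all $j$. Hence
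$$\partial_jS(y+c^l)\le\exp\Big(\frac{\min_i(y_i+c_{il})-y_j-c_{jl}}{\vartheta}\Big)\le\exp\Big(\frac{6\delta+2h-c_{jl}}\vartheta\Big).$$
This is at most $1/p$ if $c_{jl}\ge6\delta+3h$. For fixed $j$, the number of remaining indices $l$ is at most $(1+(12\delta+6h)/(\alpha h))^d$.

By (6.2), the probability vector $\pi:=\frac1p\sum_l\nabla S(y+c^l)$ therefore satisfies
$$\pi_j\le\frac2p\Big(1+\frac{12\delta+6h}{\alpha h}\Big)^d\le\frac{(\delta+h)^d}{2c_1}$$
for a suitable $c_1$. Thus $\sum_{j\in A}\pi_j\le\frac12$. Since $\nabla\Theta(y)\ge\pi/2$ componentwise, the result follows. □

### 6.2. The hard problems

Fix a non-decreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For $\omega\in[0,1]^T$ and $\xi\in\mathbb R^T$, with the convention $\xi_0:=1$, define
$$q_\omega(\xi):=\sum_{t=1}^T\Big(\int_0^{-\xi_t}\psi(r)\,dr-\psi(\xi_{t-1})\,(2+\omega_t\tanh\xi_t)\Big).$$
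This is a weighted variant of the chain in [5], arranged so that its value does not depend on $\omega_t$ when $\xi_t=0$. It is affine in $\omega$. Its Hessian is tridiagonal with uniformly bounded entries, so the norm of the Hessian is bounded independently of $T$ and $\omega$. Moreover,
$$q_\omega(0)=-2,\qquad q_\omega(\xi)\ge-3\Sigma(\xi),\qquad\text{where }\Sigma(\xi):=\sum_{t=1}^T\psi(\xi_{t-1})\in[1,T].$$
Differentiation gives
$$-\partial_tq_\omega(\xi)=\psi(-\xi_t)+\frac{\omega_t\psi(\xi_{t-1})}{\cosh^2\xi_t}+\psi'(\xi_t)(2+\omega_{t+1}\tanh\xi_{t+1}), \tag{6.3}$$
where the last term is absent for $t=T$. All three terms are non-negative. Using the first when $\xi_t\le-1$ and the second when $|\xi_t|\le1$, we obtain
$$|\partial_tq_\omega(\xi)|\ge\tfrac25\,\omega_t\,\psi(\xi_{t-1})\qquad\text{whenever }\xi_t\le1. \tag{6.4}$$

Put
$$n_t:=\big\lfloor2^{-d}c_1(t\rho^2+h)^{-d}\big\rfloor,\qquad N:=\sum_{t=1}^T(n_t+1),\qquad n:=p+N+T.$$
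A hard problem is specified by a matrix $U\in\mathbb R^{(N+T)\times T}$ with orthonormal columns $U_1,\dots,U_T$, and by sets $A_1,\dots,A_T\subseteq[p]$ with $|A_t|\le n_t$. Let $\omega^j_t:=0$ if $j\in A_t$, and $\omega_t^j:=1$ otherwise. For $z=(x,\zeta)\in\mathbb R^p\times\mathbb R^{N+T}$, define
$$\begin{aligned}y(x)&:=\sqrt\vartheta\,x-\Theta(\sqrt\vartheta\,x)\mathbf 1,\\ g_j(z)&:=y_j(x)+\rho^2q_{\omega^j}(U^\top\zeta/\rho),\\ f^j(z)&:=v_j+g_j(z)e.\end{aligned} \tag{6.5}$$

The Hessians of the $g_j$ are bounded by an absolute constant. Also, $g_j\ge-\sqrt d-3$ and $g_j(0)\le h$. Thus Assumptions 1.1 and 1.2 hold with constants depending only on $K$ and $e$. The values $f^j(z)$ are pairwise distinct, because the $v_j$ are distinct points of $w_0^\perp$ and $e\notin w_0^\perp$.

**Lemma 6.2.** *For a problem of the form (6.5), no point $z=(x,\zeta)$ with $U_T^\top\zeta=0$ satisfies (6.1).*

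*Proof.* Suppose that such a point exists. Write $y:=y(x)$, $\xi:=U^\top\zeta/\rho$, $\Sigma:=\Sigma(\xi)$ and $\delta:=\rho^2\Sigma$. Then $\Theta(y)=0$ and $\xi_T=0$.

Since $\mathscr F(z)\preceq^l\mathscr F(0)$, for each $l$ there is $j$ with $f^j(z)\preceq f^l(0)$. This means that $c_{jl}+g_j(z)\le g_l(0)\le h$. As $g_j(z)\ge y_j-3\delta$, the hypotheses of Lemma 6.1 hold.

Next, $\nabla f^j(z)w=\nabla g_j(z)$ for all $w\in W$. Since $\sigma^-(z)\le\varepsilon$, there is a probability vector $\lambda$ with $\|\sum_j\lambda_j\nabla g_j(z)\|\le\varepsilon$. Put $\bar\omega:=\sum_j\lambda_j\omega^j$. The $x$-part of $\sum_j\lambda_j\nabla g_j(z)$ is $\sqrt\vartheta(\lambda-\nabla\Theta(y))$, and its $\zeta$-part is $\rho U\nabla q_{\bar\omega}(\xi)$. Using (6.2), we get
$$\|\lambda-\nabla\Theta(y)\|_1\le\tfrac18,\qquad\|\nabla q_{\bar\omega}(\xi)\|\le\tfrac1{40}. \tag{6.6}$$

Call $r\in[T]$ *admissible* if $\delta+h\le2(r\rho^2+h)$. We claim that every admissible $r$ satisfies
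$$\sum_{t=r}^T\psi(\xi_{t-1})^2\le\tfrac14. \tag{6.7}$$
For $t\ge r$, we have $|A_t|\le n_t\le c_1(\delta+h)^{-d}$. Lemma 6.1 and (6.6) then give
$$\bar\omega_t=\sum_{j\notin A_t}\lambda_j\ge\tfrac14-\tfrac18=\tfrac18.$$
If also $\xi_t\le1$, then (6.4) and (6.6) yield
$$\psi(\xi_{t-1})\le20\,|\partial_tq_{\bar\omega}(\xi)|\le\tfrac12,$$
and hence $\xi_{t-1}<1$. Starting from $\xi_T=0$, backward induction shows that this inequality holds for all $t\ge r$. Squaring, summing and using (6.6) proves (6.7).

The index $r:=\lceil\Sigma/2\rceil$ is admissible. By (6.7) and the Cauchy–Schwarz inequality,
$$\Sigma\le r-1+\tfrac12\sqrt T\le\tfrac12\Sigma+\tfrac12\sqrt T.$$
Thus $\delta\le\rho^2\sqrt T\le\rho\le h$, so $r=1$ is also admissible. But (6.7) fails for $r=1$, because $\psi(\xi_0)=1$. □

### 6.3. Proof of Theorem 6.1

Fix a deterministic method, and suppose that it returns a point after fewer than $N$ calls on every problem of the form (6.5). We treat the returned point as one more call, and we append arbitrary calls to reach a total of $N$. Divide the first $N$ calls into rounds $t=1,\dots,T$, where round $t$ has $n_t+1$ calls.

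We construct the problem while answering. At the start of round $t$, the vectors $U_1,\dots,U_{t-1}$ and the sets $A_1,\dots,A_{t-1}$ are fixed. We then make two choices.

- The set $A_t$ consists of the indices requested in the first $n_t$ calls of round $t$.
- After the last call of round $t$ is posed, and before it is answered, we choose a unit vector $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and to the $\zeta$-parts of all calls so far. The dimension $N+T$ makes this possible.

These rules ensure that $\xi_t=\dots=\xi_T=0$ at every call of round $t$. At such a point, the values $q_{\omega^j}(\xi)$ and their first $t-1$ partial derivatives depend only on data fixed before the round. By (6.3), the $t$-th partial derivative is $-\omega^j_t\psi(\xi_{t-1})$, and all later ones vanish.

In the first $n_t$ calls of the round, the requested index $j$ lies in $A_t$, so $\omega_t^j=0$ and the answer does not involve $U_t$. At the last call, $A_t$ and $U_t$ are already fixed. Thus each answer is determined when it is given, and it is correct for the final problem (6.5).

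The returned point satisfies $U_T^\top\zeta=0$. By Lemma 6.2, it violates (6.1). So a successful method needs at least $N$ calls on some problem. Finally, since $\rho^2\le h$ and $(T+1)\rho^2\ge1$,
$$N\ge\frac{c_1}{2^d}\sum_{t=1}^T(t\rho^2+h)^{-d}\ge\frac{c_1}{2^d\rho^2}\int_{\rho^2}^1\frac{du}{(u+h)^d}\ge\frac{c_1}{4^d\rho^2}\int_h^1\frac{du}{u^d}.$$
For $d=1$, the last integral equals $\log p$. For $d\ge2$, its part over $[h,2h]$ is at least $2^{-d}h^{1-d}\ge2^{-d}p^{1-1/d}$. Since $\rho=40\varepsilon$, the theorem follows. □

## 7. Conclusion

We proposed a non-monotone quasi-Newton method for set optimization problems with finite cardinality maps. Its limit points are stationary whenever the functions are continuously differentiable and bounded below (Theorem 5.1). Under Assumptions 1.1 and 1.2, for $\varepsilon\le cp^{-3/2}$ and large $n$, Theorems 5.2 and 6.1 determine the deterministic complexity of task (6.1). It is
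$$\Theta(\varepsilon^{-2}\log p)\quad\text{for }m=2,\qquad\Theta\big(\varepsilon^{-2}p^{(m-2)/(m-1)}\big)\quad\text{for }m\ge3,$$
and the method attains this order with each of the three line searches.

The lower bound does not cover randomized methods, fixed dimension $n$, or larger $\varepsilon$. These cases, and a numerical study of the method, remain for future work.
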